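\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fca}{\mathcal F}
\newcommand{\gri}{\bm i}
\newcommand{\inc}{\operatorname{Inc}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\pr}[1]{\left(#1\right)}

\title{A sharp exponential inequality for $U$-statistics with values in
spaces of type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

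\begin{document}
\maketitle

\begin{abstract}
We bound the tail of the running maximum of a degenerate $U$-statistic of
order $m$, with independent data and varying kernels, by an exponential
term plus a truncated first moment of its square function. The constant in
the exponent can be taken arbitrarily close to that of Gaussian chaos,
$(m!)^{1/m}/2$, with no symmetry or boundedness assumption. This constant
is optimal, so is the order of the remainder, and the inequality holds
exactly in the Banach spaces of type 2. We also obtain a self-normalized
inequality, bounds for index-free, weighted and incomplete $U$-statistics,
and a law of the iterated logarithm.
\end{abstract}

\section{An exponential inequality for Banach-valued degenerate
$U$-statistics}

\subsection{Definition of $U$-statistics}

Let $(\xi_i)_{i\geq1}$ be independent random variables, possibly with
different laws, taking values in a measurable space $\mathbb X$, and let
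$\B$ be a separable real Banach space. Write $\inc^m_n$ for the set of
$\gri=(i_1,\dots,i_m)$ with $1\leq i_1<\dots<i_m\leq n$, and
$\xi_{\gri}=(\xi_{i_1},\dots,\xi_{i_m})$. For measurable kernels
$h_{\gri}\colon\mathbb X^m\to\B$ such that $h_{\gri}(\xi_{\gri})$ is
integrable, the $U$-statistic, its running maximum and its square function
are
\begin{equation*}
U_n=\sum_{\gri\in\inc^m_n}h_{\gri}(\xi_{\gri}),\qquad
U_N^*=\max_{m\leq n\leq N}\norm{U_n},\qquad
S_N=\Big(\sum_{\gri\in\inc^m_N}\norm{h_{\gri}(\xi_{\gri})}^2\Big)^{1/2}.
\end{equation*}
The decoupled square function $S_N^{\dec}$ is obtained on replacing
$\xi_{\gri}$ by $(\xi_{i_1}^{(1)},\dots,\xi_{i_m}^{(m)})$, where the
sequences $(\xi_i^{(\ell)})_{i\geq1}$ are independent copies of
$(\xi_i)_{i\geq1}$.

\begin{Definition}
The kernels are degenerate if
$\E[h_{\gri}(\xi_{\gri})\mid \xi_{i_k},k\neq\ell]=0$ almost surely for all
$\gri$ and all $\ell\leq m$.
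\end{Definition}

For i.i.d.\ data and degenerate kernels with values in a Hilbert space,
the main theorem of \citet{G24a} provides constants $A_m,B_m,C_m$ such
that, for all $x,y>0$,
\begin{multline}\label{eq:old}
\PP(U_N^*>x)\leq A_m\exp\pr{-\pr{\frac xy}^{2/m}}\\
+B_m\int_1^\infty u(1+\log u)^{\frac{m(m+1)}2-1}\,
\PP\pr{S_N^{\dec}>C_myu}du.
\end{multline}
That paper leaves $C_m$ unspecified and explains why its induction does
not extend to smooth Banach spaces. We ask how small the weight in the
integral can be, how large $C_m$ can be, and in which spaces such a bound
holds.

A precursor of \eqref{eq:old} for real index-free kernels is due to
\citet{G21}. In smooth spaces, \citet{G24b} obtained deviation inequalities
with polynomial decay. The moment and tail inequalities of \citet{GLZ},
\citet{A06} and \citet{AL08} treat real, type 2 and Hilbert-valued kernels.
They involve finer norms of the kernels, which we do not consider, but
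their constants are not identified. The same is true of the recent
two-sided estimates for chaoses of \citet{Me26}.

Optimal constants in the exponent are known in more special situations. If
$U_N$ is a real homogeneous Rademacher polynomial, so that $S_N$ is
deterministic, \citet{M06} proved that
\begin{equation}\label{eq:Major}
\PP(|U_N|>zS_N)\leq A_m\exp\pr{-\tfrac12\big(\sqrt{m!}\,z\big)^{2/m}}.
\end{equation}
For a bounded real index-free kernel, \citet{M07} obtained this constant up
to a Bernstein-type correction. For $m=1$, the martingale inequality of
\citet{D09} has the Gaussian constant and needs no symmetry. For $m=2$,
\citet{GSS} found the self-normalized moderate deviation rate for a class
of index-free kernels.

\subsection{An exponential inequality for degenerate $U$-statistics}

Throughout, $(\varepsilon_i)$ are independent symmetric signs. The space
$\B$ has \emph{type 2 with constant} $\tau\geq1$ if
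$\E\norm{\sum_i\varepsilon_ix_i}^2\leq\tau^2\sum_i\norm{x_i}^2$ for all
finite families of vectors. Hilbert spaces (with $\tau=1$), the spaces
$L^p$ for $2\leq p<\infty$, and all 2-smooth spaces have type 2.

\begin{Theorem}\label{thm:main}
Let $m\geq1$, $\tau\geq1$ and $\delta\in(0,1)$. There is a constant
$A=A(m,\tau,\delta)$ with the following property. If $\B$ has type 2 with
constant $\tau$ and the kernels are degenerate, then for all $N\geq m$ and
$x,y>0$,
\begin{equation}\label{eq:main}
\PP(U_N^*>x)\leq
A\exp\pr{-\frac12\pr{(1-\delta)\sqrt{m!}\,\frac xy}^{2/m}}
+\frac{10(16\tau)^m}{\delta x}\,\E\big[S_N\ind{S_N>y}\big].
\end{equation}
\end{Theorem}

To compare this with \eqref{eq:old}, set $\Gamma_m=\sqrt{m!/2^m}$.

\begin{Corollary}\label{cor:integral}
Let $0<C<\Gamma_m$. There are constants $A$ and $B$, depending only on $m$,
$\tau$ and $C$, such that under the assumptions of
Theorem~\ref{thm:main},
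\begin{equation}\label{eq:new}
\PP(U_N^*>x)\leq A\exp\pr{-\pr{\frac xy}^{2/m}}
+B\,\frac yx\int_1^\infty\PP(S_N>Cyu)\,du.
\end{equation}
For $C=(2e)^{-m/2}$, the same holds with $S_N^{\dec}$ in place of $S_N$.
\end{Corollary}

Since only $x\geq y$ matters, the last assertion contains \eqref{eq:old}.
The growing weight has become the small constant $y/x$. In particular, the
integral is finite for all integrable kernels, whereas \eqref{eq:old}
requires a second moment, with logarithmic factors when $m\geq2$. The next
result shows that the class of spaces, the number $\Gamma_m$ and the order
of the weight are all best possible.

\begin{Proposition}\label{prop:optimal}
Let the $\xi_i$ be uniform on $[0,1]$ and let $\B\neq\{0\}$. Let $A\geq1$,
$C>0$, and let $\omega(u,z)\geq0$ be locally integrable in
$u\in[1,\infty)$. Suppose that
\begin{equation}\label{eq:general}
\PP(U_N^*>x)\leq A\exp\pr{-\pr{\frac xy}^{2/m}}
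+\int_1^\infty\omega\pr{u,\frac xy}\PP(S_N>Cyu)\,du
\end{equation}
for all bounded degenerate kernels of order $m$ and all $N,x,y$. Then
\begin{enumerate}
\item[(i)] $\B$ has type 2;
\item[(ii)] $C\leq\Gamma_m$;
\item[(iii)] $\limsup_{u\to\infty}\omega(u,z)\geq C/(2z)$ for every
$z\geq(\log 2A)^{m/2}$.
\end{enumerate}
The same conclusions hold if $S_N$ is replaced by $S_N^{\dec}$.
\end{Proposition}

We make three remarks. First, when $S_N\leq y$ almost surely,
\eqref{eq:main} gives the exponent of \eqref{eq:Major}, up to $\delta$, for
arbitrary degenerate kernels and for the running maximum. The type constant
does not enter the exponent.

Second, the classical route to such bounds is randomization followed by
hypercontractivity \citep{S94,dlPG}; see \citet{MY26} for a recent use. It
can be made to give the form \eqref{eq:new} for a sufficiently small $C$.
However, randomization alone costs a factor $2^m$, so reaching $\Gamma_m$
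requires another argument. We use randomization only for error terms.

Third, we do not compute $A$, we do not know whether the endpoint
$C=\Gamma_m$ is admissible, and we do not claim that $(2e)^{-m/2}$ is
optimal for $S_N^{\dec}$.

The remainder disappears if one normalizes by an average of $S_N^2$ and its
conditional versions. Identifying $\gri$ with the set $\{i_1,\dots,i_m\}$,
define
\begin{equation*}
V_N^2=\sum_{\gri\in\inc^m_N}\sum_{J\subset\gri}
\pr{\frac13}^{|J|}\pr{\frac23}^{m-|J|}
\E\big[\norm{h_{\gri}(\xi_{\gri})}^2\mid\xi_j,j\in J\big].
\end{equation*}

\begin{Theorem}\label{thm:self}
Under the assumptions of Theorem~\ref{thm:main}, suppose that
$\E S_N^2<\infty$. There is $A=A(m,\tau,\delta)$ such that for all $z>0$,
\begin{equation*}
\PP(\norm{U_N}>zV_N)\leq
A\exp\pr{-\tfrac12\big((1-\delta)\sqrt{m!}\,z\big)^{2/m}}.
\end{equation*}
\end{Theorem}

For $m=1$ we have $V_N^2=(S_N^2+2\E S_N^2)/3$, the combination that appears
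in the inequality of \citet{D09}.

\section{Applications}

In this section $\B$ has type 2 with constant $\tau$. In the first two
subsections the data are i.i.d., $h(\xi_1,\dots,\xi_m)$ is integrable, and
the constants depend only on $m$, $\tau$ and $C$.

\subsection{Index-free kernels}

Let $h\colon\mathbb X^m\to\B$ be symmetric and put
$U_{m,n}(h)=\sum_{\gri\in\inc^m_n}h(\xi_{\gri})$. Its Hoeffding projections
$h_k$ are the degenerate kernels given by
\begin{equation*}
h_k(\xi_1,\dots,\xi_k)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,
\E[h(\xi_1,\dots,\xi_m)\mid\xi_j,j\in J].
\end{equation*}
Assume that $h_0=\dots=h_{d-1}=0$ for some $1\leq d\leq m$. Then
\begin{equation}\label{eq:Hoeffding}
U_{m,n}(h)=\sum_{k=d}^m\binom{n-k}{m-k}U_{k,n}(h_k).
\end{equation}
Put $H_k=\norm{h_k(\xi_1,\dots,\xi_k)}$ and
$\sigma_{N,k}=\binom{N-k}{m-k}\binom Nk^{1/2}$.

\begin{Corollary}\label{cor:fixed}
Let $0<C<\Gamma_d$. There are positive constants $A,B,C_d,\dots,C_m$, with
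$C_d=C$, such that for all $N\geq m$ and $x,y>0$,
\begin{multline*}
\PP\pr{\max_{m\leq n\leq N}\norm{U_{m,n}(h)}>x\sigma_{N,d}}
\leq A\exp\pr{-\pr{\frac xy}^{2/d}}\\
+B\sum_{k=d}^m\pr{\frac yx}^{k/d}\int_1^\infty
u\,\PP\pr{H_k>C_kN^{\frac{k-d}2}x^{1-\frac kd}y^{\frac kd}u}du.
\end{multline*}
\end{Corollary}

The corresponding bound of \citet{G24a} has the weight
$u(1+\log u)^{m(m+1)/2}$ and no factor $(y/x)^{k/d}$.

\subsection{Weighted sums and incomplete $U$-statistics}

\begin{Corollary}\label{cor:weighted}
Let $h$ be degenerate and $H=\norm{h(\xi_1,\dots,\xi_m)}$. Let $Q_{\gri}$
be bounded linear operators on $\B$ and
$\sigma^2=\sum_{\gri\in\inc^m_N}\norm{Q_{\gri}}^2$. For $0<C<\Gamma_m$
there are constants $A$ and $B$ such that for all $x,y>0$,
\begin{multline*}
\PP\Big(\max_{m\leq n\leq N}\Big\lVert\sum_{\gri\in\inc^m_n}
Q_{\gri}h(\xi_{\gri})\Big\rVert>x\sigma\Big)\\
\leq A\exp\pr{-\pr{\frac xy}^{2/m}}
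+B\,\frac yx\int_1^\infty u\,\PP(H>Cyu)\,du.
\end{multline*}
\end{Corollary}

By conditioning, this also holds for random scalar weights independent of
the data. It thus covers incomplete $U$-statistics with a degenerate kernel
and any such sampling design. For weights in $\{0,1\}$, $\sigma^2$ is the
number of selected tuples.

\subsection{A law of the iterated logarithm for varying kernels}

\begin{Corollary}\label{cor:LIL}
Let the kernels be degenerate and let $(s_n)$ be positive and
nondecreasing, with $s_n\to\infty$. Suppose that
$\E(S_n/s_n-1)_+\leq\rho(\log s_n)$ for large $n$, where $\rho$ is
nonincreasing and $\int_2^\infty\rho(u)(\log u)^{-m/2}du<\infty$. Then
\begin{equation*}
\limsup_{n\to\infty}\frac{\norm{U_n}}{s_n(2\log\log s_n)^{m/2}}
\leq\frac1{\sqrt{m!}}\quad\text{a.s.}
\end{equation*}
\end{Corollary}

For bounded kernels one can take $\rho=0$ and
$s_n^2=\sum_{\gri\in\inc^m_n}\sup\norm{h_{\gri}}^2$, provided that this
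sum diverges.

\section{Proofs}

We first prove an $L^2$ inequality that holds for an arbitrary weight, with
a logarithmic loss and an asymptotically exact constant. We then truncate
the kernels and apply this inequality with two weights built from the event
$\{U_N^*>x\}$. The link between weighted square function estimates and
exponential integrability goes back to \citet{CWW}.

Fix $N$. All random variables below are functions of $\xi_1,\dots,\xi_N$,
and $I,J,D$ denote subsets of $\{1,\dots,N\}$, with
$\xi_I=(\xi_i)_{i\in I}$. We write $h_I$ for $h_{\gri}(\xi_{\gri})$ when
$I=\{i_1,\dots,i_m\}$. Let $\E_j$ be integration with respect to $\xi_j$,
and define the commuting operators
\begin{equation*}
\E_I=\prod_{j\in I}\E_j,\qquad
\pi_I=\prod_{j\in I}(\mathrm{Id}-\E_j),\qquad
T_I=\prod_{j\in I}\frac{\mathrm{Id}+2\E_j}3,\qquad T=T_{\{1,\dots,N\}}.
\end{equation*}
The operator $T$ is self-adjoint, preserves positivity and constants, and
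is a contraction of every $L^q$. Note that $V_N^2=T(S_N^2)$. With
$\Fca_j=\sigma(\xi_1,\dots,\xi_j)$, we set, for a real random variable $f$,
\begin{equation*}
f_j=\E[f\mid\Fca_j],\qquad \bar f_j=\frac{2f_{j-1}+f_j}3.
\end{equation*}

An \emph{array of order $m$} is a family $X=(X_I)_{|I|=m}$ of integrable
$\B$-valued variables, where $X_I$ is a function of $\xi_I$. No degeneracy
is required. Put
\begin{equation*}
U(X)=\sum_I\pi_IX_I,\qquad Z=\sum_I\norm{X_I}^2,\qquad
W_j=\sum_{I\ni j}\pi_{I\setminus\{j\}}X_I.
\end{equation*}
Let $Y=\norm{U(X)}$. The variable $Y^{(j)}=\norm{U(X)-W_j}$ does not depend
on $\xi_j$, and $|Y-Y^{(j)}|\leq\norm{W_j}$. For bounded real $F$ we have
$\E_j(F_j-F_{j-1})=0$, hence
\begin{equation}\label{eq:cov}
\E[F(Y-\E Y)]=\sum_{j=1}^N\E\big[(F_j-F_{j-1})(Y-Y^{(j)})\big]
\leq\sum_{j=1}^N\E\big[|F_j-F_{j-1}|\norm{W_j}\big].
\end{equation}

\subsection{A weighted inequality}

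Let $L\geq m+3$ and $v_k(s)=s(\log s)^{-k}$ for $s\geq e^L$ and
$0\leq k\leq m$. These functions are increasing. Put
$\gamma=(24\tau^2/L)^{1/2}$, $c_0=1$ and, for $1\leq k\leq m$,
\begin{equation}\label{eq:constants}
\lambda_k=\frac3L+\frac2{k\pr{1-\frac{k+1}L}},\qquad
b_k=\sum_{r=0}^{k-1}c_r\gamma^{k-1-r},\qquad
c_k=\gamma^k+\lambda_k^{1/2}b_k.
\end{equation}
As $L\to\infty$, we have $\gamma\to0$ and $\lambda_k\to2/k$. By induction
on $k$,
\begin{equation}\label{eq:limit}
b_m=O(1),\qquad \lambda_mb_m^2\leq c_m^2\longrightarrow\frac{2^m}{m!}.
\end{equation}

\begin{Proposition}\label{prop:weighted}
Let $\B$ have type 2 with constant $\tau$, let $X$ be a square integrable
array of order $m$, and let $f\geq e^L$ be bounded. Then
\begin{align}
\sum_{j=1}^N\E\big[v_{m-1}(\bar f_j)\norm{W_j}^2\big]
&\leq b_m^2\,\E[Z\,Tf],\label{eq:wa}\\
\E\big[v_m(f)\norm{U(X)}^2\big]&\leq c_m^2\,\E[Z\,Tf].\label{eq:wb}
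\end{align}
\end{Proposition}

\begin{proof}
We may assume that each $\xi_j$ takes finitely many values. Indeed,
conditioning on products of suitable increasing finite $\sigma$-algebras
approximates $X_I$ and $f$ in $L^2$, preserves the bounds on $f$, and both
inequalities pass to the limit.

For $m=0$, the array is a single constant vector and \eqref{eq:wb} is an
equality. Let $m\geq1$ and assume \eqref{eq:wb} for all orders $r<m$, all
$N$, and all spaces of type 2 with constant $\tau$.

Write $W_j=\sum_{r=0}^{m-1}W_{j,r}$, where $W_{j,r}$ collects the sets $I$
having exactly $r$ elements smaller than $j$. Such a set is
$I=I'\cup\{j\}\cup I''$, with $I'$ below $j$, $I''$ above $j$, $|I'|=r$ and
$|I''|=s:=m-1-r$. Fix $j$, $r$ and the value of $\xi_j$. Let
$\widetilde\B$ be the $L^2$ space of $\B$-valued functions of
$(\xi_{j+1},\dots,\xi_N)$. By Fubini's theorem it has type 2 with constant
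$\tau$. The variables
\begin{equation*}
\widetilde X_{I'}=\sum_{I''}\pi_{I''}X_{I'\cup\{j\}\cup I''}
\end{equation*}
form a $\widetilde\B$-valued array of order $r$ in
$\xi_1,\dots,\xi_{j-1}$, and $W_{j,r}=U(\widetilde X)$. By
Lemma~\ref{lem:random},
\begin{equation*}
\lVert\widetilde X_{I'}\rVert_{\widetilde\B}^2\leq
(4\tau)^{2s}\sum_{I''}\E_{I''}\norm{X_{I'\cup\{j\}\cup I''}}^2.
\end{equation*}
Apply \eqref{eq:wb} of order $r$ with the weight $\bar f_j$, viewed as a
function of $\xi_1,\dots,\xi_{j-1}$, and then integrate over $\xi_j$. Since
$v_{m-1}\leq L^{-s}v_r$, this gives
\begin{equation}\label{eq:step}
\E\big[v_{m-1}(\bar f_j)\norm{W_{j,r}}^2\big]\leq
c_r^2\pr{\frac{16\tau^2}L}^{s}\sum_I
\E\big[\norm{X_I}^2\,T_{\{1,\dots,j-1\}}\bar f_j\big],
\end{equation}
the sum running over the sets $I$ occurring in $W_{j,r}$. Now
$\bar f_j=T_{\{j\}}\E_{\{j+1,\dots,N\}}f$. Moreover $\E_iT_{\{i\}}=\E_i$,
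and $\E_i\leq\frac32T_{\{i\}}$ on nonnegative functions. Therefore
\begin{equation*}
\E_{I^c}T_{\{1,\dots,j-1\}}\bar f_j
=\E_{I^c}T_{I'\cup\{j\}}\E_{I''}f\leq(3/2)^s\,\E_{I^c}Tf.
\end{equation*}
For fixed $r$, each $I$ occurs for exactly one $j$. Summing \eqref{eq:step}
over $j$ thus yields
\begin{equation*}
\sum_j\E\big[v_{m-1}(\bar f_j)\norm{W_{j,r}}^2\big]
\leq c_r^2\gamma^{2s}\,\E[Z\,Tf],
\end{equation*}
and Minkowski's inequality gives \eqref{eq:wa}.

Next take $F=v_m(f)(Y-\E Y)$ and put
\begin{equation*}
\Delta=\E[v_m(f)(Y-\E Y)^2]=\E[F(Y-\E Y)]=\E[F^2/v_m(f)].
\end{equation*}
By \eqref{eq:cov}, the Cauchy--Schwarz inequality,
Lemma~\ref{lem:martingale} and \eqref{eq:wa}, we have
$\Delta\leq(\lambda_m\Delta)^{1/2}b_m(\E[Z\,Tf])^{1/2}$. Hence
$\Delta\leq\lambda_mb_m^2\,\E[Z\,Tf]$. Finally
$\E f\leq(3/2)^m\E_{I^c}Tf$ for $|I|=m$, so Lemma~\ref{lem:random} gives
\begin{equation*}
\E[v_m(f)]\,(\E Y)^2\leq L^{-m}(4\tau)^{2m}\,\E f\;\E Z
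\leq\gamma^{2m}\,\E[Z\,Tf].
\end{equation*}
The triangle inequality in $L^2(v_m(f)\,d\PP)$ proves \eqref{eq:wb}.
\end{proof}

\subsection{Truncation of the kernels}

We cannot multiply $h_I$ by $\ind{S_N\leq1}$, because the product depends
on all the data. We truncate according to a conditional probability
instead. Truncations of this kind are used by \citet{R19} for
Johnson--Schechtman inequalities.

\begin{Lemma}\label{lem:trunc}
Let $G_I=\{\PP(S_N>1\mid\xi_I)\leq1/2\}$, $X_I=h_I\ind{G_I}$,
$X'_I=h_I-X_I$ and $Z=\sum_I\norm{X_I}^2$. Put
$\beta=\E[S_N\ind{S_N>1}]$. Then
\begin{equation}\label{eq:bad}
\E\norm{U(X')}\leq5(16\tau)^m\beta.
\end{equation}
Moreover $\E Z\leq2$, and for each integer $q\geq1$ there is
$K=K(m,q)$ such that
\begin{equation}\label{eq:good}
\E[Z^q\ind{Z>1}]\leq K\,\PP(S_N>1).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\phi_J=\pi_J\E_{J^c}\ind{S_N>1}$ be the Hoeffding components of
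$\ind{S_N>1}$. They satisfy $\sum_J\E\phi_J^2=\PP(S_N>1)$ and
$\PP(S_N>1\mid\xi_I)=\sum_{J\subset I}\phi_J$. On
$\Omega'=\bigcup_IG_I^c$, some $|\phi_J|$ exceeds $2^{-m-1}$. Hence
$\PP(\Omega')\leq4^{m+1}\PP(S_N>1)\leq4^{m+1}\beta$. By
Lemma~\ref{lem:random},
\begin{equation*}
\E\norm{U(X')}\leq(4\tau)^m\E[S_N\ind{\Omega'}]
\leq(4\tau)^m\big(\beta+\PP(\Omega')\big),
\end{equation*}
which gives \eqref{eq:bad}.

The definition of $G_I$ implies
$\norm{X_I}^2\leq2\E[\norm{h_I}^2\ind{S_N\leq1}\mid\xi_I]$. For any set
$D$, grouping the sets $I$ according to $J=I\cap D$, we get
\begin{equation*}
\E[Z\mid\xi_D]=\sum_{J\subset D}\ \sum_{I:I\cap D=J}
\E\big[\norm{X_I}^2\mid\xi_J\big]
\leq2\sum_{J\subset D}\E\big[S_N^2\ind{S_N\leq1}\mid\xi_J\big]
\leq2^{|D|+1}.
\end{equation*}
In particular $\E Z\leq2$. Since
\begin{equation*}
\E[Z^q\mid\xi_D]=\sum_I\E\big[\norm{X_I}^2\,
\E[Z^{q-1}\mid\xi_{I\cup D}]\mid\xi_D\big],
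\end{equation*}
induction on $q$ bounds $\E[Z^q\mid\xi_D]$ by a constant depending only on
$m$, $q$ and $|D|$. Also, $Z^q$ is a sum of nonnegative terms, each
depending on at most $mq$ of the $\xi_i$. Lemma~\ref{lem:HJ} applied to
$Z^q$, together with $Z\leq S_N^2$, gives \eqref{eq:good}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By homogeneity, assume $y=1$. Put
\begin{equation*}
t=\tfrac12\big((1-\delta)\sqrt{m!}\,x\big)^{2/m},\qquad
\Lambda=\{U_N^*>x\},\qquad\alpha=\PP(\Lambda),
\end{equation*}
and use the notation of Lemma~\ref{lem:trunc}. It suffices to treat
$t\geq t_0(m,\tau,\delta)$, since we may then take $A=e^{t_0}$. The symbols
$o$ and $O$ refer to $t\to\infty$ and are uniform once $m,\tau,\delta$ are
fixed. There is nothing to prove unless $\alpha\geq e^{-t}$ and
$\alpha\geq\beta/x$, which we assume. For large $t$ we have $x\leq t^m$,
and so
\begin{equation}\label{eq:tailS}
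\PP(S_N>1)\leq\beta\leq t^m\alpha.
\end{equation}

\emph{Step 1: reduction to the truncated kernels.}
By degeneracy, $(U_n)$ is a martingale and $\pi_Ih_I=h_I$, so that
$U_N=U(X)+U(X')$. With $Y=\norm{U(X)}$, Doob's inequality and
\eqref{eq:bad} give
\begin{equation}\label{eq:Doob}
x\alpha\leq\E[\ind\Lambda\norm{U_N}]\leq\E[\ind\Lambda Y]+5(16\tau)^m\beta.
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
\E[\ind\Lambda Y]\leq(1+o(1))\,\alpha\,\frac{(2t)^{m/2}}{\sqrt{m!}}
=(1+o(1))(1-\delta)\,x\alpha.
\end{equation}
For large $t$ the right side is at most $(1-\delta/2)x\alpha$. Then
\eqref{eq:Doob} yields $\alpha\leq10(16\tau)^m\beta/(\delta x)$, as
required.

Let $p=\ind\Lambda$, $d_j=p_j-p_{j-1}$ and $M=t^{-m-2}$. By \eqref{eq:cov},
$\E[\ind\Lambda Y]\leq\alpha\E Y+\Sigma_1+\Sigma_2$, where
\begin{equation*}
\Sigma_1=\sum_j\E\big[|d_j|\norm{W_j}\ind{\bar p_j\leq M/3}\big],\qquad
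\Sigma_2=\sum_j\E\big[|d_j|\norm{W_j}\ind{\bar p_j>M/3}\big].
\end{equation*}
Lemma~\ref{lem:random} and $\E Z\leq2$ show that $\E Y=O(1)$.

\emph{Step 2: two weights.}
The sequence $a_j=\min(p_j,M)$ is a supermartingale. Let
\begin{equation*}
w_j=a_j+\sum_{i=1}^j\big(a_{i-1}-\E[a_i\mid\Fca_{i-1}]\big)
\end{equation*}
be its martingale part, and $w=w_N$. Then $w$ is bounded, $w_j\geq a_j\geq0$
and $\E w=a_0\leq\alpha$. As $M-a_j$ is a nonnegative submartingale,
\begin{equation*}
\E(w_j-w_{j-1})^2=\E\operatorname{Var}(a_j\mid\Fca_{j-1})
\leq\E(M-a_j)^2-\E(M-a_{j-1})^2.
\end{equation*}
Summing over $j$, we obtain
\begin{equation}\label{eq:w2}
\E w^2\leq a_0^2+M^2-(M-a_0)^2\leq2M\alpha.
\end{equation}
Take $L=\sqrt t$ and $\kappa=te^L/\alpha$, and define
\begin{equation*}
f=e^L+\kappa p,\qquad g=e^L+\kappa w,\qquad\ell=\log(e^L+\kappa).
\end{equation*}
Since $\alpha\geq e^{-t}$, we have
$\log f\leq\ell\leq t+\sqrt t+\log(2t)$.

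\emph{Step 3: the term $\Sigma_1$.}
If $\bar p_j\leq M/3$, then $p_{j-1}$ and $p_j$ are at most $M$, and hence
$\bar f_j\leq\bar g_j$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\Sigma_1^2\leq\sum_j\E\Big[\frac{d_j^2}{v_{m-1}(\bar f_j)}\Big]\;
\sum_j\E\big[v_{m-1}(\bar g_j)\norm{W_j}^2\big].
\end{equation*}
By Lemma~\ref{lem:martingale}, the first factor is at most
$\lambda_m\E[p^2/v_m(f)]\leq\lambda_m\alpha\ell^m/\kappa$. By
\eqref{eq:wa}, the second is at most $b_m^2\E[Z\,Tg]$. Using
\eqref{eq:good} with $q=2$, \eqref{eq:tailS} and \eqref{eq:w2}, we find
\begin{align*}
\frac{\E[Z\,Tg]}\kappa&\leq\frac\alpha t\,\E Z+\E[Tw]+\E[Z\ind{Z>1}Tw]\\
&\leq\frac{2\alpha}t+\alpha+(Kt^m\alpha)^{1/2}(2M\alpha)^{1/2}
=(1+o(1))\alpha.
\end{align*}
In view of \eqref{eq:limit}, it follows that
$\Sigma_1^2\leq(1+o(1))\alpha^2(2t)^m/m!$.

\emph{Step 4: the term $\Sigma_2$.}
The function $\Phi(s)=(s+M)\log(1+s/M)-s$ is nonnegative on $[0,1]$,
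vanishes at $0$, and has the convex second derivative $1/(s+M)$. Apply
\eqref{eq:Taylor} to $a=p_{j-1}$ and $b=p_j$, take expectations and sum.
This gives
\begin{equation*}
\sum_j\E\Big[\frac{d_j^2}{\bar p_j+M}\Big]\leq2\E\Phi(p)=2\alpha\Phi(1)
=O(\alpha\log t).
\end{equation*}
On $\{\bar p_j>M/3\}$ we have
$\bar p_j+M\leq4\bar p_j\leq4\ell^{m-1}v_{m-1}(\bar f_j)/\kappa$. Hence, by
the Cauchy--Schwarz inequality and \eqref{eq:wa},
\begin{equation*}
\Sigma_2^2\leq O(\alpha t^{m-1}\log t)\,\frac{\E[Z\,Tf]}\kappa.
\end{equation*}
H\"older's inequality, \eqref{eq:good} with $q=2m$ and \eqref{eq:tailS}
show that
\begin{equation*}
\frac{\E[Z\,Tf]}\kappa\leq\frac{2\alpha}t+\alpha
+(Kt^m\alpha)^{\frac1{2m}}\alpha^{1-\frac1{2m}}=O(\alpha\sqrt t).
\end{equation*}
Thus $\Sigma_2^2=O(\alpha^2t^{m-1/2}\log t)=o(\alpha^2t^m)$. Together with
Step 3, this proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:integral}}

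Choose $C'\in(C,\Gamma_m)$. Apply Theorem~\ref{thm:main} with
$1-\delta=C'/\Gamma_m$ and with $C'y$ in place of $y$. The exponent becomes
$(x/y)^{2/m}$, and
\begin{equation*}
\E[S_N\ind{S_N>C'y}]\leq\frac{C'}{C'-C}\,\E(S_N-Cy)_+
=\frac{CC'y}{C'-C}\int_1^\infty\PP(S_N>Cyu)\,du.
\end{equation*}
This proves \eqref{eq:new}. Since $m!\geq e(m/e)^m$, we may take
$C=(2m^m)^{1/2}(2e)^{-m/2}$ in \eqref{eq:new}. Lemma~\ref{lem:dec} then
gives the decoupled version. \qed

\subsection{Proof of Proposition~\ref{prop:optimal}}

Realize the signs as $\varepsilon_i=\operatorname{sign}(\xi_i-1/2)$ and fix
a unit vector $x_0\in\B$. In each example below, $S_N$ and $S_N^{\dec}$
have the same law. If $S_N$ is a positive constant, the choice $y=S_N/C$
makes the integral in \eqref{eq:general} vanish, and so
\begin{equation}\label{eq:det}
\PP(\norm{U_N}>zS_N)\leq A\exp\big(-(Cz)^{2/m}\big),\qquad z>0.
\end{equation}
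To embed a sum of centered variables $\zeta_i=\zeta_i(\xi_i)$, $i\leq n$,
take $N=n+m-1$, put
$h_{\{i,n+1,\dots,N\}}=\zeta_i\,\varepsilon_{n+1}\cdots\varepsilon_N$, and
let the other kernels vanish. These kernels are degenerate,
$\norm{U_N}=\norm{\sum_i\zeta_i}$ and $S_N^2=\sum_i\norm{\zeta_i}^2$.

(i) Take $\zeta_i=\varepsilon_ix_i$ and integrate \eqref{eq:det} against
$2z\,dz$.

(ii) Take $h_I=x_0\prod_{i\in I}\varepsilon_i$. It is classical
\citep{DM83} that $\binom Nm^{-1/2}\sum_{|I|=m}\prod_{i\in I}\varepsilon_i$
converges in law to $\mathrm{He}_m(G)/\sqrt{m!}$, where $G$ is standard
normal and $\mathrm{He}_m$ is the monic Hermite polynomial. Thus
\eqref{eq:det} bounds $\PP(|\mathrm{He}_m(G)|>z\sqrt{m!})$. The logarithm
of this probability is equivalent to $-\frac12(z\sqrt{m!})^{2/m}$ as
$z\to\infty$, whence $C\leq\Gamma_m$.

(iii) Let $y=1$ and $x=z$, so that the exponential term is at most $1/2$.
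Fix $a>z$ and $n\geq(a/C)^2$. For $q\in(0,1)$ take
$\zeta_i=(a/n)(1-q^{-1}\ind{\xi_i\leq q})x_0$, and let $\nu$ be the number
of $i\leq n$ with $\xi_i\leq q$. Then $\norm{U_N}=a$ on $\{\nu=0\}$, and
$S_N\leq C+a\nu/(nq)$. Consequently $\PP(S_N>Cu)\leq nq$ for $u\geq1$, and
$\int_1^\infty\PP(S_N>Cu)du\leq a/C$. If $\omega(u,z)\leq\theta$ for
$u\geq u_0$, then \eqref{eq:general} gives
\begin{equation*}
(1-q)^n\leq\frac12+nq\int_1^{u_0}\omega(u,z)\,du+\frac{\theta a}C.
\end{equation*}
Letting $q\to0$ and then $a\downarrow z$, we get $\theta\geq C/(2z)$. \qed

\subsection{Proof of Theorem~\ref{thm:self}}

Assume $\E S_N^2>0$ and let $t=\frac12((1-\delta)\sqrt{m!}\,z)^{2/m}$.
Again it suffices to treat large $t$. Put $\Lambda=\{\norm{U_N}>zV_N\}$,
$L=\sqrt t$, $f=e^L(1+e^t\ind\Lambda)$ and $\ell=L+\log(1+e^t)$. Since
$\E[S_N^2\,Tf]=\E[V_N^2f]$, inequality \eqref{eq:wb} with $X_I=h_I$ gives
\begin{equation*}
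e^{L+t}\ell^{-m}z^2\,\E[V_N^2\ind\Lambda]\leq
c_m^2\big(e^L\E V_N^2+e^{L+t}\E[V_N^2\ind\Lambda]\big).
\end{equation*}
By \eqref{eq:limit}, $z^2/(c_m^2\ell^m)\to(1-\delta)^{-2}>1+\delta$. So for
large $t$ we have $\delta\,\E[V_N^2\ind\Lambda]\leq e^{-t}\E V_N^2$.
Keeping only the terms $J=\emptyset$ in the definition of $V_N$, we see
that $V_N^2\geq(2/3)^m\E S_N^2=(2/3)^m\E V_N^2$. Hence
$\PP(\Lambda)\leq(3/2)^m\delta^{-1}e^{-t}$. \qed

\subsection{Proofs of the results of Section 2}

\begin{proof}[Proof of Corollary~\ref{cor:weighted}]
Assume $\sigma>0$ and apply \eqref{eq:new} to $h_{\gri}=Q_{\gri}h$, with
$x\sigma$ and $y\sigma$ in place of $x$ and $y$. The ratio $S_N^2/\sigma^2$
is at most a convex combination of variables distributed as $H^2$. By
$(s-1)_+\leq(s^2-1)_+/2$ and Jensen's inequality,
\begin{equation*}
\int_1^\infty\PP(S_N>Cy\sigma u)\,du
\leq\frac12\,\E\Big(\frac{H^2}{C^2y^2}-1\Big)_+
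=\int_1^\infty u\,\PP(H>Cyu)\,du.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Fix $\theta\in(C/\Gamma_d,1)$. Up to factors depending on $m$,
$\sigma_{N,k}$ equals $N^{m-k/2}$. Hence there is $c=c(m,\theta)>0$ such
that $x_d=\theta x$ and $x_k=cN^{(k-d)/2}x$, $k>d$, satisfy
$\sum_kx_k\sigma_{N,k}\leq x\sigma_{N,d}$. By \eqref{eq:Hoeffding}, the
event under study implies that
$\max_{n\leq N}\norm{U_{k,n}(h_k)}>x_k\binom Nk^{1/2}$ for some $k$. Apply
Corollary~\ref{cor:weighted} to each $h_k$, with identity operators and
the pair $(x_k,x_k(y/x)^{k/d})$. Use the constant $C/\theta$ for $k=d$ and
$\Gamma_k/2$ for $k>d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LIL}]
Fix $\theta>1$. For those large $k$ for which the finite set
$\{n:\theta^{k-1}<s_n\leq\theta^k\}$ is not empty, let $n_k$ be its largest
element. Apply \eqref{eq:new} with $C=\Gamma_m/\theta$, $y=\theta^k/C$ and
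$x=x_k:=y(\theta\log k)^{m/2}$. This gives
\begin{equation*}
\PP(U_{n_k}^*>x_k)\leq Ak^{-\theta}
+B(\log k)^{-m/2}\rho\big((k-1)\log\theta\big),
\end{equation*}
which is summable. For $n$ in the $k$-th set,
$x_k\leq\theta^{2+m/2}s_n(2\log k)^{m/2}/\sqrt{m!}$ and
$\log k\sim\log\log s_n$. Apply the Borel--Cantelli lemma and let
$\theta\downarrow1$.
\end{proof}

\appendix

\section{A weighted inequality for real martingales}

If $\Phi''$ is convex, then Taylor's formula and Jensen's inequality for
the density $2(1-u)$ on $[0,1]$, whose mean is $1/3$, give
\begin{equation}\label{eq:Taylor}
\Phi(b)-\Phi(a)-\Phi'(a)(b-a)\geq\frac{(b-a)^2}2\,
\Phi''\pr{\frac{2a+b}3}.
\end{equation}
For $\Phi(s)=s\log s$, this is the inequality behind a standard proof of
Pinsker's inequality. It is the source of the coefficients $1/3$ and $2/3$
in $T$. The next proof is an instance of the Bellman function method; see
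\citet{BO} for its use in weighted square function estimates.

\begin{Lemma}\label{lem:martingale}
Let $k\geq1$ and $L\geq k+3$, and let $\lambda_k$ be as in
\eqref{eq:constants}. If $F$ and $f\geq e^L$ are bounded real random
variables, then
\begin{equation*}
\sum_{j=1}^N\E\Big[\frac{(F_j-F_{j-1})^2}{v_{k-1}(\bar f_j)}\Big]
\leq\lambda_k\,\E\Big[\frac{F^2}{v_k(f)}\Big].
\end{equation*}
\end{Lemma}

\begin{proof}
Write $v=v_k$. On $[e^L,\infty)$, the function $v$ is increasing, $v(s)/s$
is decreasing, and
\begin{equation*}
-v''(s)=\frac{\psi(\log s)}s,\qquad
\psi(r)=kr^{-k-1}\pr{1-\frac{k+1}r}.
\end{equation*}
For $r\geq k+3$, $\psi$ is positive, decreasing and convex. So $-v''$ is a
product of two positive decreasing convex functions, and is therefore
convex. Let $a,b\geq e^L$ and $c=(2a+b)/3$. By \eqref{eq:Taylor},
\begin{equation*}
R:=v(a)+v'(a)(b-a)-v(b)\geq\frac{(b-a)^2\psi(\log c)}{2c}.
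\end{equation*}
With $s=\max(a,b)\geq c$, the two monotonicity properties give
\begin{equation*}
|v(b)-v(a)|\leq|b-a|\,\frac{v(s)}s\leq\frac{|b-a|}{(\log c)^k},\qquad
v(b)\leq v(3c)\leq3v(c)\leq\frac3L\,v_{k-1}(c).
\end{equation*}
It follows that
\begin{equation}\label{eq:twopoint}
v(b)+\frac{(v(b)-v(a))^2}R\leq\lambda_kv_{k-1}(c),
\end{equation}
where the quotient is read as $0$ if $a=b$.

Let $r,r'$ be real and $u=r/v(a)$. Expanding the square verifies that
\begin{equation*}
\Theta:=\frac{r'^2}{v(b)}-\frac{r^2}{v(a)}-2u(r'-r)+u^2v'(a)(b-a)
=\frac{(r'-uv(b))^2}{v(b)}+u^2R.
\end{equation*}
Since $r'-r=(r'-uv(b))+u(v(b)-v(a))$, the Cauchy--Schwarz inequality and
\eqref{eq:twopoint} yield $(r'-r)^2\leq\lambda_kv_{k-1}(c)\,\Theta$. Take
$(r,r',a,b)=(F_{j-1},F_j,f_{j-1},f_j)$. The terms of $\Theta$ that are
linear in $r'-r$ or $b-a$ have mean zero, so
\begin{equation*}
\E\Big[\frac{(F_j-F_{j-1})^2}{v_{k-1}(\bar f_j)}\Big]\leq
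\lambda_k\,\E\Big[\frac{F_j^2}{v(f_j)}-\frac{F_{j-1}^2}{v(f_{j-1})}\Big].
\end{equation*}
Summing over $j$ completes the proof.
\end{proof}

\section{Auxiliary inequalities for $U$-statistics}

\subsection{Randomization and decoupling}

The next two lemmas are standard in substance \citep{S94,dlPG}. We include
proofs to obtain the constants used above. In both, $\chi(1),\dots,\chi(N)$
are independent uniform colours in $\{1,\dots,m\}$, independent of
everything else.

\begin{Lemma}\label{lem:random}
If $\B$ has type 2 with constant $\tau$ and $X$ is an array of order $m$,
then $\E\norm{U(X)}^q\leq(4\tau)^{mq}\,\E Z^{q/2}$ for $q=1,2$.
\end{Lemma}

\begin{proof}
The case $m=0$ is trivial. Write $X_I=\varphi_I(\xi_I)$ and
$\varepsilon_I=\prod_{i\in I}\varepsilon_i$, with signs independent of
$\xi$. Let $\eta_j=\xi_j$ if $\varepsilon_j=1$, and let $\eta_j$ be a fresh
copy of $\xi_j$ otherwise. Then $\eta$ has the law of $\xi$, is independent
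of $\varepsilon$, and
$\pi_IX_I=2^m\E[\varepsilon_I\varphi_I(\eta_I)\mid\xi]$. By Jensen's
inequality and $2\sqrt e\leq4$, it suffices to prove that
\begin{equation}\label{eq:chaos}
\E\Big\lVert\sum_I\varepsilon_Ix_I\Big\rVert^2\leq
(e\tau^2)^m\sum_I\norm{x_I}^2
\end{equation}
for deterministic vectors $x_I$. Call $I$ rainbow if its elements have
distinct colours. This has probability $\theta=m!/m^m\geq e^{-m}$, and
$\sum_I\varepsilon_Ix_I=\theta^{-1}\E_\chi\sum_{I\text{ rainbow}}
\varepsilon_Ix_I$. For fixed $\chi$, apply the type 2 inequality to each
colour class in turn. This bounds the second moment of the inner sum by
$\tau^{2m}\sum_{I\text{ rainbow}}\norm{x_I}^2$. Jensen's inequality now
gives \eqref{eq:chaos}.
\end{proof}

\begin{Lemma}\label{lem:dec}
For $r>0$, $\PP(S_N>r)\leq2m^m\,\PP\big(S_N^{\dec}>r/\sqrt{2m^m}\big)$.
\end{Lemma}

\begin{proof}
Let $S_\chi^2$ be the part of the sum $S_N^2$ made of the $\gri$ with
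$\chi(i_\ell)=\ell$ for all $\ell$. Then $S_\chi^2\leq S_N^2$ and
$\E_\chi S_\chi^2=m^{-m}S_N^2$. So on $\{S_N>0\}$,
\begin{equation*}
\PP_\chi\big(S_\chi^2>S_N^2/(2m^m)\big)\geq1/(2m^m).
\end{equation*}
For fixed $\chi$, the sequence $(\xi_j^{(\chi(j))})_j$ has the law of
$(\xi_j)_j$, and $S_\chi$ evaluated on it is at most $S_N^{\dec}$. Fubini's
theorem gives the result.
\end{proof}

\subsection{Nonnegative $U$-statistics}

The last lemma is an inequality of Hoffmann-J{\o}rgensen type; see
\citet{GLZ} for related moment inequalities. What we need is a bound
proportional to $\PP(Z>1)$, however small this probability is.

\begin{Lemma}\label{lem:HJ}
Let $Z=\sum_{|I|\leq k}a_I$, where $a_I\geq0$ is a function of $\xi_I$.
Suppose that $\E[Z\mid\xi_J]\leq M$ almost surely whenever $|J|\leq k$.
Then, with $K_k$ depending only on $k$,
\begin{equation*}
\E[Z\ind{Z>1}]\leq(2^k+K_kM)\,\PP(Z>1).
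\end{equation*}
\end{Lemma}

\begin{proof}
We begin with a deterministic count. For a set $D$, put
\begin{equation*}
Z^D=\sum_{I\cap D=\emptyset}a_I,\qquad
Z^D(i)=\sum_{I\cap D=\emptyset,\ I\ni i}a_I.
\end{equation*}
For $0\leq r\leq k$, call $i$ \emph{$r$-exposed} if
$Z^D(i)\geq2^{-k}Z^D>0$ for some $D$ with $|D|\leq r$. We claim that,
whatever the numbers $a_I$, at most $n_r$ indices are $r$-exposed, where
$n_{-1}=0$ and $n_r=k2^{k+1}+2k^2n_{r-1}$.

Assume $Z>0$ and note that $\sum_iZ^\emptyset(i)\leq kZ$. Let $i$ be
$r$-exposed through $D$. If $Z^D\geq Z/2$, then
$Z^\emptyset(i)\geq2^{-k-1}Z$, which leaves at most $k2^{k+1}$
possibilities for $i$. Otherwise some $j\in D$ satisfies
$Z^\emptyset(j)>Z/(2k)$. There are at most $2k^2$ indices $j$ with this
property, and $i$ is $(r-1)$-exposed once the terms with $I\ni j$ are set
to zero. The claim follows by induction on $r$.

For $J\subset I$, let $Z_{I,J}=\sum_{I':I'\cap I=J}a_{I'}$ and
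\begin{equation*}
\Lambda_{I,J}=\big\{Z_{I,J}>1,\ Z_{I,J}\geq2^{-k}Z^{I\setminus J}\big\}.
\end{equation*}
This event does not depend on $\xi_{I\setminus J}$. For each $I$ we have
$Z=\sum_{J\subset I}Z_{I,J}$, and so
$\{Z>2^k\}\subset\bigcup_{J\subset I}\Lambda_{I,J}$. Put
$\Lambda_J=\bigcup_{I\supset J}\Lambda_{I,J}$. Integrating first over
$\xi_{I\setminus J}$, we obtain
\begin{equation*}
\E[Z\ind{Z>2^k}]\leq\sum_J\sum_{I\supset J}
\E\big[\E[a_I\mid\xi_J]\,\ind{\Lambda_{I,J}}\big]
\leq M\,\E\sum_J\ind{\Lambda_J}.
\end{equation*}
On $\Lambda_{I,J}$ we have $Z>1$, and each $i\in J$ is $k$-exposed through
$D=I\setminus J$, because $Z^D(i)\geq Z_{I,J}$. Therefore
$\sum_J\ind{\Lambda_J}\leq2^{n_k}\ind{Z>1}$. Adding
$\E[Z\ind{1<Z\leq2^k}]\leq2^k\PP(Z>1)$ proves the lemma with
$K_k=2^{n_k}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak(2006)]{A06}
R.~Adamczak. Moment inequalities for $U$-statistics.
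\emph{Ann. Probab.} 34 (2006), 2288--2314.

\bibitem[Adamczak and Lata{\l}a(2008)]{AL08}
R.~Adamczak and R.~Lata{\l}a. The LIL for $U$-statistics in Hilbert spaces.
\emph{J. Theoret. Probab.} 21 (2008), 704--744.

\bibitem[Ba\~nuelos and Os\k{e}kowski(2017)]{BO}
R.~Ba\~nuelos and A.~Os\k{e}kowski. Weighted square function estimates.
arXiv:1711.08754, 2017.

\bibitem[Chang et al.(1985)]{CWW}
S.-Y.~A. Chang, J.~M. Wilson and T.~H. Wolff. Some weighted norm
inequalities concerning the Schr\"odinger operators.
\emph{Comment. Math. Helv.} 60 (1985), 217--246.

\bibitem[de la Pe\~na and Gin\'e(1999)]{dlPG}
V.~H. de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to
Independence}. Springer, 1999.

\bibitem[Delyon(2009)]{D09}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables.
\emph{Electron. J. Probab.} 14 (2009), 752--779.

\bibitem[Dynkin and Mandelbaum(1983)]{DM83}
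E.~B. Dynkin and A.~Mandelbaum. Symmetric statistics, Poisson point
processes, and multiple Wiener integrals.
\emph{Ann. Statist.} 11 (1983), 739--745.

\bibitem[Ge et al.(2025)]{GSS}
L.~Ge, H.~Sang and Q.-M. Shao. Self-normalized moderate deviations for
degenerate $U$-statistics. arXiv:2501.03915, 2025.

\bibitem[Gin\'e et al.(2000)]{GLZ}
E.~Gin\'e, R.~Lata{\l}a and J.~Zinn. Exponential and moment inequalities
for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38.
Birkh\"auser, 2000.

\bibitem[Giraudo(2021)]{G21}
D.~Giraudo. An exponential inequality for $U$-statistics of i.i.d.\ data.
\emph{Theory Probab. Appl.} 66 (2021); arXiv:1911.05502.

\bibitem[Giraudo(2024a)]{G24a}
D.~Giraudo. An exponential inequality for Hilbert-valued $U$-statistics of
i.i.d.\ data. arXiv:2409.11737, 2024.

\bibitem[Giraudo(2024b)]{G24b}
D.~Giraudo. Deviation and moment inequalities for Banach-valued
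$U$-statistics. arXiv:2405.01902, 2024.

\bibitem[Major(2006)]{M06}
P.~Major. A multivariate version of Hoeffding's inequality.
\emph{Electron. Commun. Probab.} 11 (2006); arXiv:math/0411288.

\bibitem[Major(2007)]{M07}
P.~Major. On a multivariate version of Bernstein's inequality.
\emph{Electron. J. Probab.} 12 (2007); arXiv:math/0411287.

\bibitem[Meller(2026)]{Me26}
R.~Meller. Moment estimates for chaoses with regular moment growth.
arXiv:2610.05829, 2026.

\bibitem[Minsker and Yao(2026)]{MY26}
S.~Minsker and S.~Yao. Deviation inequalities for $U$-processes of growing
order, with applications to half-space depth. arXiv:2608.12056, 2026.

\bibitem[Rzeszut(2019)]{R19}
M.~Rzeszut. Weighted and multivariate Johnson--Schechtman inequalities with
application to interpolation theory. arXiv:1906.01448, 2019.

\bibitem[Sherman(1994)]{S94}
R.~P. Sherman. Maximal inequalities for degenerate $U$-processes with
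applications to optimization estimators.
\emph{Ann. Statist.} 22 (1994), 439--459.

\end{thebibliography}
\end{document}
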